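# How "Un"Fair Can Fair Algorithms Be? Sharp Limits on Backfire and the Minimax Optimality of Equal Opportunity under Scaling Laws

Claude

*Autonomous unpublished manuscript*

A firm that must satisfy equal opportunity may invest less in its algorithm, and Fu, Aseri, Singh and Srinivasan (2022) showed that this can hurt the protected group itself. We determine how large the harm can be and whether another law would do better. We assume convex learning costs, a binding mandate, and a diminishing-returns condition that holds, for example, when miss rates at every cutoff follow power laws in the training inputs. The number of groups, the data sources and their spillovers are arbitrary.

For exponents at most one, equal opportunity raises the worst-off group's miss rate by a factor of at most 5/4 relative to equal treatment, understood as a single break-even cutoff on calibrated risk. Equal treatment can be worse by an unbounded factor. Equal opportunity is also within a factor 2 of a fully informed regulator who keeps that cutoff and dictates the firm's learning at no greater cost to the firm. Both constants are sharp, and we obtain their counterparts for every exponent. No law that pays no subsidy, cannot observe learning costs and accepts equal opportunity as compliance guarantees a factor below 2, even with audits, menus and lotteries. In sufficiently risky markets, the only fine schedules on miss rates that attain this factor are those that enforce equal opportunity.

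*Key words:* Algorithmic Fairness, Economics of AI, Scaling Laws, Robust Regulation

## 1. Introduction

Equal opportunity requires that good candidates be accepted at the same rate in every demographic group. Hardt et al. (2016) expected this requirement to push firms toward better models. Fu et al. (2022) showed that it can do the reverse. When learning improves predictions faster for the regular group, parity keeps the firm from collecting the full return on learning. The firm learns less, and good candidates in both groups can lose.

That finding comes from a model with two groups, uniform scores and one learning input. It leaves a legislator with two questions. How much can the protected group lose? And, given the firm's response, what should the law be? Fu et al. suggest working on the gap in learning instead of adjusting thresholds, but a regulator rarely knows what learning costs.

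We answer both questions for learning technologies with diminishing returns. We measure a group's outcome by its *miss rate*, the fraction of its good candidates who are rejected. The protected group is the one with the highest miss rate.

### 1.1. A Backfire Near Its Worst

Consider a bank whose algorithm either reveals an applicant's type or says nothing. At effort $s$, it says nothing about a fraction $1/(4+4s)$ of regular applicants and a fraction $1/(4+s)$ of protected applicants. Defaults are so costly that the bank rejects these applicants under either law. Lending to all good applicants would earn 1, a tenth of which comes from the protected group. Effort costs $s/16$.

Under equal treatment the bank chooses $s\approx0.96$. It misses 12.7% of good regular applicants and 20.2% of good protected applicants. Under equal opportunity it must match the higher miss rate, so it minimizes $1/(4+s)+s/16$ and chooses $s=0$. Both miss rates become 25%.

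Everyone loses, and the protected group's miss rate rises by a factor of 1.24. One might expect more groups, more data sources or a different cost function to produce much worse examples. We show that, with learning curves of this kind and convex costs, the factor never exceeds 1.25.

### 1.2. Main Results Synopsis

The results assume convex costs, a mandate that lowers profit, and the regularity condition of Section 2. We quote the constants for power laws with exponents at most one.

Our first result is that **equal opportunity raises the worst-off group's miss rate by at most 25% of its value under equal treatment.** The bound is attained. In the other direction there is no bound.

Our second result is that **a fully informed regulator who dictates the firm's learning can at most halve the miss rate that equal opportunity delivers to the worst-off group.** This regulator keeps the break-even cutoff and imposes no greater burden on the firm than equal opportunity does.

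Our third result is that **equal opportunity has the best worst-case guarantee against this benchmark.** The comparison covers all laws that pay no subsidy, do not observe the cost of learning and treat equal opportunity as compliance. In risky markets, equal opportunity is essentially the only optimal law among those that impose fines based on miss rates alone.

### 1.3. Contributions

Earlier work shows that parity can backfire. To our knowledge, this paper gives the first sharp bound on the backfire over a nonparametric class of technologies, and the first minimax justification of equal opportunity when the firm chooses its accuracy. The bounds depend on a single curvature parameter of the learning curves. A regulator can apply them without knowing the firm's costs or how data about one group help with another.

Section 2 sets up the model, and Section 3 analyzes the firm's problem. Section 4 makes the two comparisons, and Section 5 optimizes over laws. Section 6 varies the assumptions. Section 7 concludes and discusses related work.

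## 2. Model

A risk-neutral firm faces candidates from finitely many groups $g$, at least two. Accepting a good candidate earns $\alpha$, and accepting a bad one loses $\beta$. Let $\alpha_g$ be the gain from accepting all good members of group $g$, and $\beta_g$ the loss from accepting all its bad members. We assume $\beta_g>\alpha_g>0$, call $(\alpha_g,\beta_g)_g$ the *population*, and write $A=\sum_g\alpha_g$.

The firm chooses learning effort $s$ from a convex set $S\subseteq\mathbb R^d$ at a convex cost $\tau(s)\ge0$. Effort determines the score distributions of good and bad candidates in each group. Let $F_g(s,m)$ be the smallest acceptance rate of bad candidates that is compatible with miss rate $m\in[0,1]$. Decisions may be randomized, so $F_g$ is convex and nonincreasing in $m$.

A *plan* consists of an effort and a vector of miss rates. Its profit is $A-L(s,m)$, where

$$L(s,m)=\sum_g\big[\alpha_gm_g+\beta_gF_g(s,m_g)\big]+\tau(s).\tag{1}$$

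We compare two rules.

- **Equal Treatment (ET).** A candidate is accepted if and only if the probability of being good, given score and group, is at least $\beta/(\alpha+\beta)$.
- **Equal Opportunity (EO).** The miss rate is the same in all groups.

Our ET is the single-threshold rule of Corbett-Davies and Goel (2018). Fu et al. apply a common threshold to raw scores, which have no natural scale in a general model. The two rules need not coincide, and ours leaves the firm the highest possible profit.

**Cutoffs.** Let $f^+$ and $f^-$ be the score densities of good and bad members of group $g$. The *cutoff with stake* $\lambda\ge0$ accepts a candidate when $\lambda f^+\ge\beta_gf^-$. It is the rule the firm would use if the group's good candidates were worth $\lambda$ in total. Denote its miss rate by $M_g(s,\lambda)$. ET uses the stakes $\lambda=\alpha_g$.

**Diminishing returns.** Fix $\rho<1$. A function $f:S\to[0,\infty)$ is *$\rho$-convex* if

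$$f\big((1-t)s+ts'\big)\le\big[(1-t)f(s)^\rho+tf(s')^\rho\big]^{1/\rho}\quad\text{for all }s,s'\in S,\ t\in(0,1).\tag{2}$$

At $\rho=0$ the right side is the weighted geometric mean. For $\rho\le0$ we require $f$ to be positive, but we also admit $f\equiv0$. This mirrors the $\rho$-concavity used by Caplin and Nalebuff (1991).

A $\rho$-convex function is convex, and it is $\rho'$-convex for every $\rho'>\rho$. The mean in (2) is concave, increasing and homogeneous of degree one. Nonnegative weighted sums, averages and finite maxima therefore preserve $\rho$-convexity.

In particular, every scaling law

$$c_0+\sum_k c_k\,(n_k+\gamma_k\cdot s)^{-\eta_k},\qquad c_0,c_k\ge0,\quad0<\eta_k\le\eta,$$

with bases positive on $S$, is $\rho$-convex for $\rho=-1/\eta$. This form allows irreducible error and transfer across groups. Chen et al. (2018) fit inverse power laws to group error rates, including miss rates, and Rolf et al. (2021) fit sums of this form to group risks. Mixtures of exponentials are $0$-convex.

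**Assumption R.** *Each group is divided into finitely many segments, which the firm observes and which do not depend on $s$. Each segment satisfies one of the following.*

- **(R1)** *At every stake, the segment's miss rate is a $\rho$-convex function of $s$.*
- **(R2)** *With probability $u(s)$, independently of the candidate's type, the algorithm returns a null score. Otherwise it draws a score from a fixed but arbitrary pair of distributions, one for each type. The function $u$ is $\rho$-convex, and accepting a candidate with a null score is strictly unprofitable.*

The uniform scores of Fu et al. have the structure of (R2): a score in the overlap of the two supports is null, and any other score reveals the type. In their explicit backfire example, however, the regular group's $u$ falls linearly with spending. That is the excluded boundary case $\rho=1$, where our constants diverge.

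A *$\rho$-regular environment* is a technology satisfying Assumption R together with a convex cost, such that optimal plans exist under both rules and EO strictly lowers the firm's optimal profit. The last condition only excludes cases in which an unregulated firm is already willing to satisfy EO. All results hold for every choice among optimal plans.

**Table 1. Main notation**

| Notation | Description |
|---|---|
| $M_g(s,\lambda)$ | Miss rate of group $g$ at effort $s$ and stake $\lambda$ |
| $v(s)=\max_gM_g(s,\alpha_g)$ | Worst miss rate under ET at effort $s$ |
| $L^{ET}(s),\ s^{ET}$ | Loss under ET at effort $s$, and an optimal effort |
| $L^{EO},\ m^{EO}$ | Optimal loss and common miss rate under EO |
| $a_g$ | Shadow stake of group $g$ |

## 3. Analysis

### 3.1. Equal Treatment

Define $\ell_g(s,\lambda)=\min_m[\lambda m+\beta_gF_g(s,m)]$. The following standard identity expresses both kinds of error through miss rates alone.

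**Lemma 1.** *We have $\ell_g(s,\lambda)=\int_0^\lambda M_g(s,t)\,dt$. If $m$ attains the minimum at stake $\lambda$, then $M_g(s,t)\ge m$ for $t<\lambda$ and $M_g(s,t)\le m$ for $t>\lambda$.*

*Proof.* Minimizing score by score gives $\ell_g=\int\min(\lambda f^+,\beta_gf^-)$. This is the expectation, over good candidates, of $\min(\lambda,X)$ with $X=\beta_gf^-/f^+$. The identity follows because $M_g(s,t)=\Pr(X>t)$. A minimizer $m$ is a supergradient of $\ell_g(s,\cdot)$ at $\lambda$, which gives the second claim. ■

The firm under ET therefore minimizes $L^{ET}(s)=\sum_g\ell_g(s,\alpha_g)+\tau(s)$.

### 3.2. Equal Opportunity

For later use we allow a tolerance. Say that a plan satisfies *$\delta$-parity* if its miss rates differ by at most $\delta\ge0$. EO is the case $\delta=0$.

**Proposition 1.** *Under Assumption R, let $(s',m')$ be optimal under $\delta$-parity, and suppose the constraint strictly lowers profit. There are stakes $a_g\ge0$, with $\sum_ga_g=A$ and $a_g>\alpha_g$ for some $g$, such that $(s',m')$ minimizes*

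$$\sum_g[a_gm_g+\beta_gF_g(s,m_g)]+\tau(s)$$

*over all plans. Moreover, $a_g>\alpha_g$ only if $m'_g=\max_hm'_h$.*

For a fixed algorithm, such reweighting results are well known (Menon and Williamson 2018, Agarwal et al. 2018). What we need is that the same stakes also govern learning, and that their total is unchanged. The stake that parity takes from some groups goes in full to the worst-off groups.

## 4. Comparisons

Define the reference learning curve $Q(x)=(1-\rho x)^{1/\rho}$ for $x\ge0$ and $\rho x<1$, with $Q(x)=e^{-x}$ when $\rho=0$. It is decreasing and $\rho$-convex, and $Q'=-Q^{1-\rho}$. Set

$$b=Q(1)^{1-\rho}\in(0,1),\qquad B_\rho=\frac1{Q(b)},\qquad C_\rho=\frac1{Q(1)}.$$

**Table 2. The sharp constants**

| Learning curves | $\rho$ | $B_\rho$ | $C_\rho$ |
|---|---|---|---|
| Power laws, exponents $\le1/10$ | $-10$ | $\approx1.055$ | $\approx1.271$ |
| Power laws, exponents $\le1/2$ | $-2$ | $\approx1.177$ | $\sqrt3$ |
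| Power laws, exponents $\le1$ | $-1$ | $5/4$ | $2$ |
| All log-convex curves | $0$ | $e^{1/e}$ | $e$ |
| Approaching constant returns | $\uparrow1$ | $\to\infty$ | $\to\infty$ |

### 4.1. Impact on the Protected Group

**Theorem 1.** *Fix a population and $\rho<1$.*

1. *In every $\rho$-regular environment, $m^{EO}\le B_\rho\,v(s^{ET})$.*
2. *Equality holds in some $\rho$-regular environment, in which EO raises every group's miss rate.*
3. *The reverse ratio $v(s^{ET})/m^{EO}$ is unbounded over $\rho$-regular environments.*

To see where $5/4$ comes from, take $\rho=-1$, so that reciprocals of miss rates are concave. Let $m$ be the EO miss rate, and let $v$ and $y$ be the protected and regular miss rates under ET. Moving from the EO effort toward the ET effort reduces protected misses at an initial rate of at least $m(m/v-1)$. Moving from the ET effort toward the EO effort raises regular misses at an initial rate of at most $y(1-y/m)\le m/4$.

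Parity only transfers stake from one group to the other. Both efforts can therefore be optimal only if $m(m/v-1)\le m/4$, that is, only if $m\le5v/4$. The proof in Appendix A also accounts for changes in cutoffs and for losses on bad candidates.

### 4.2. Comparison with a Mandate on Learning

Now consider a regulator who knows $\tau$ and acts on learning directly. She keeps the ET cutoff and prescribes the effort, subject to leaving the firm at least its EO profit. The best she can do for the worst-off group is

$$v^*=\inf\{v(s):L^{ET}(s)\le L^{EO}\}.$$

She can prescribe $s^{ET}$, so $v^*\le v(s^{ET})$.

**Theorem 2.** *In every $\rho$-regular environment, $m^{EO}\le C_\rho\,v^*$. For every population, equality holds in some such environment with $v^*>0$.*

The informed regulator can spend on learning whatever the firm would have lost through parity. Under EO, however, the firm has already made the cheap improvements for the worst-off group. Diminishing returns limit what the extra money can buy.

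## 5. A General Anti-Discrimination Law

We now allow any law that cannot observe $\tau$. The law may depend on all the score distributions, and it may observe the firm's effort and decisions. It may solicit reports, offer menus, run lotteries, and impose fines or bans. We place two restrictions on it:

- It pays no subsidy.
- The firm can always choose a plan satisfying EO and pay nothing.

The second restriction distinguishes an anti-discrimination law from a minimum quality standard. Tolerance bands, ratio tests, and exemptions for firms that collect enough data all satisfy it.

Fix the firm's best responses. For each technology, a law then assigns to each cost function a lottery over plans and nonnegative fines. No cost type prefers the lottery of another type, and expected loss plus fine is at most $L^{EO}$. These are the only properties we use. Losses from false acceptances above the frontier $F_g$ can be counted as fines.

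The *guarantee* of a law is the least $C$ such that $\mathbb E[\max_gm_g]\le Cv^*$ in all $\rho$-regular environments with the given population.

**Theorem 3.** *For every population and every $\rho<1$, each such law has a guarantee of at least $C_\rho$. Equal opportunity has guarantee exactly $C_\rho$.*

A law could improve on EO in the worst case only by making firms of every cost level learn more. But the more it demands of low-cost firms, the harder it must be on high-cost firms, or the former will imitate the latter. The option of satisfying EO limits how hard it can be.

We next ask which simple laws are optimal. A *fine schedule* is a function $P(m)\in[0,\infty]$ of the miss rates alone. It vanishes when they are equal, is the same in all environments, and leaves the firm an optimal plan in each.

**Theorem 4.** *Suppose $\beta_g>A$ for every group. A fine schedule has guarantee $C_\rho$ if and only if*

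$$P(m)\ge\sum_g\alpha_g\big(\max_hm_h-m_g\big)\quad\text{for all }m.\tag{3}$$

*Under (3), every optimal plan has the same effort and the same worst miss rate as some optimal plan under EO.*

Condition (3) takes away all the revenue that a disparity generates. In these markets, a schedule that leaves any disparity unpunished has a strictly worse guarantee than EO. This applies, for instance, to a four-fifths test on the acceptance rates of good candidates.

## 6. Robustness Check Under Additional Features

### 6.1. Partial Parity

The backfire bound also covers mandates that only narrow the gap.

**Proposition 2.** *Under Assumption R, suppose $s^{ET}$ exists and $\delta$-parity strictly lowers profit. Every optimal plan under $\delta$-parity has $\max_gm_g\le B_\rho\,v(s^{ET})$.*

### 6.2. Forced Acceptances

The benchmark $v^*$ does not let the regulator force acceptances that lose money in expectation. This restriction can be dropped for the score structure of Fu et al. in risky markets.

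**Proposition 3.** *Suppose each group is a single (R2) segment whose non-null scores reveal the type, and $\beta_g\ge A/b$ for all $g$. If an EO optimum exists, then every plan with $L(s,m)\le L^{EO}$ satisfies $m^{EO}\le C_\rho\max_gm_g$.*

### 6.3. Regression

In Bayesian linear regression, the curvature condition holds automatically. Let the coefficients have a Gaussian prior with precision $J_0\succ0$. Buying a divisible amount $s_k\ge0$ of source $k$ adds $s_kJ_k$ to the precision, where $J_k\succeq0$. Group $g$ has features $x$ with finite second moments and noise variance $\sigma_g^2$, so its mean squared error is

$$u_g(s)=\sigma_g^2+\mathbb E_g\Big[x^\top\Big(J_0+\sum_ks_kJ_k\Big)^{-1}x\Big].$$

Write $\bar u=\max_gu_g$. An unregulated firm minimizes $\sum_g\alpha_gu_g+\tau$. A firm that must equalize errors, and can add noise to do so, minimizes $A\bar u+\tau$.

**Proposition 4.** *Let $\tau$ be convex, and let $s'$ be optimal under the equal-error mandate. Every unregulated optimum $s$ satisfies $\bar u(s')\le\frac54\bar u(s)$, and no smaller constant works for all such models and populations. Every $s$ whose unregulated loss is at most the optimal mandated loss satisfies $\bar u(s')\le2\bar u(s)$.*

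### 6.4. Increasing Returns

Assumption R excludes technologies in which the first units of information are nearly worthless (Radner and Stiglitz 1984). For many of these, a weaker bound survives.

Say that *evidence accumulates* if, in each segment and for all $s\in S$ and $t\in(0,1)$, the score at $s$ is statistically equivalent to a pair of scores at $ts$ and $(1-t)s$ that are independent given the type. Examples are Gaussian signals with precision $\gamma_g\cdot s$, and a Poisson number, with mean $\gamma_g\cdot s$, of independent observations from any distribution.

Let $Z=\sum_g(\alpha_g+\beta_g)$. Let $r=\sum_g\ell_g(s^{ET},\alpha_g)/Z$ be the cost-weighted error rate under ET.

**Proposition 5.** *Suppose evidence accumulates, $0\in S$, $\tau$ is convex with $\tau(0)=0$, and both optima exist. If $0<r<1/e$, then, without Assumption R,*

$$m^{EO}\le v(s^{ET})+10\,\frac ZA\,r\ln\frac1r.$$

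This bound is informative only for accurate algorithms, and we do not claim that it is sharp.

## 7. Conclusion

Equal opportunity can discourage learning enough to hurt the protected group. Under scaling laws and convex costs, that harm is limited by a small constant, while the harm from equal treatment has no such limit. Among the laws of Section 5, equal opportunity offers the worst-off group the best worst-case guarantee.

The closest work is Fu et al. (2022), from which we take the question and the payoff structure. Elzayn and Fish (2020) study error-equality rules when a firm buys data separately for each group under power-law learning curves. Chaintreau et al. (2025) show, with no transfer across groups, that a balanced-data requirement can prevent a small data market from forming, while its relative cost vanishes in large markets. Luan et al. (2026) find that an equal-accuracy mandate can harm patients once investment and physicians' use of the algorithm respond. Singh et al. (2021) give an example in which fairness strengthens the incentive to acquire information. Our results add tight bounds on the harm and identify an optimal law.

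The method also has antecedents. Bounding a paradox by a constant that depends only on a class of curves follows the analysis of selfish routing by Roughgarden and Tardos (2002). Our pairing of optimality conditions with a one-dimensional inequality is modeled on Correa et al. (2008). The lower bound uses the envelope argument of Baron and Myerson (1982), and the worst-case criterion is in the spirit of Carroll (2015) and Guo and Shmaya (2025).

The results have limits. They concern the worst miss rate, so they leave room for large losses to the regular group, and they do not count harm to bad candidates who are accepted. A multiplicative bound says little when almost all good protected candidates are already rejected. Fixed costs, competition and strategic applicants are outside the model, and subsidies or cost audits may do better than the laws we consider.

## References

Agarwal, A., A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. 2018. A reductions approach to fair classification. *ICML*.

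Baron, D. P., and R. B. Myerson. 1982. Regulating a monopolist with unknown costs. *Econometrica* 50(4): 911–930.

Caplin, A., and B. Nalebuff. 1991. Aggregation and social choice: A mean voter theorem. *Econometrica* 59(1): 1–23.

Carroll, G. 2015. Robustness and linear contracts. *American Economic Review* 105(2): 536–563.

Chaintreau, A., R. Maio, and J. Ziani. 2025. The cost of balanced training-data production in an online data market. arXiv:2501.19294.

Chen, I., F. D. Johansson, and D. Sontag. 2018. Why is my classifier discriminatory? arXiv:1805.12002.

Corbett-Davies, S., and S. Goel. 2018. The measure and mismeasure of fairness. arXiv:1808.00023.

Correa, J. R., A. S. Schulz, and N. E. Stier-Moses. 2008. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64(2): 457–469.

Elzayn, H., and B. Fish. 2020. The effects of competition and regulation on error inequality in data-driven markets. *ACM Conference on Fairness, Accountability, and Transparency*.

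Fan, K. 1953. Minimax theorems. *Proceedings of the National Academy of Sciences* 39(1): 42–47.

Fu, R., M. Aseri, P. V. Singh, and K. Srinivasan. 2022. "Un"Fair machine learning algorithms. *Management Science* 68(6): 4173–4195.

Guo, Y., and E. Shmaya. 2025. Robust monopoly regulation. *American Economic Review* 115(2).

Hardt, M., E. Price, and N. Srebro. 2016. Equality of opportunity in supervised learning. arXiv:1610.02413.

Luan, S., S. Singh, and T. Dai. 2026. AI model design and physician liability. arXiv:2608.13618.

Menon, A. K., and R. C. Williamson. 2018. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.

Pukelsheim, F. 2006. *Optimal Design of Experiments*. SIAM.

Radner, R., and J. E. Stiglitz. 1984. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*. North-Holland.

Rolf, E., T. Worledge, B. Recht, and M. I. Jordan. 2021. Representation matters: Assessing the importance of subgroup allocations in training data. arXiv:2103.03399.

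Roughgarden, T., and É. Tardos. 2002. How bad is selfish routing? *Journal of the ACM* 49(2): 236–259.

Singh, A., D. Kempe, and T. Joachims. 2021. Fairness in ranking under uncertainty. arXiv:2107.06720.

## Appendix A. Proofs of Results

### A.1. Shadow Stakes

For a segment $j$ of group $g$, let $M_j(s,\lambda)$ be the fraction of the *group's* good candidates who lie in $j$ and are rejected at stake $\lambda$. Put $\ell_j(s,\lambda)=\int_0^\lambda M_j(s,t)\,dt$. These quantities sum over segments to $M_g$ and $\ell_g$. Segments with no good candidates contribute nothing.

Suppose $j$ satisfies (R2) and contains a fraction $\pi_j>0$ of the group's good candidates. Let $\lambda_j>\alpha_g$ be the stake at which a null score breaks even. Let $N_j(\lambda)\le\pi_j$ be the value of $M_j$ when no score is null. Then $N_j$ is nonincreasing, and

$$M_j(s,\lambda)=N_j(\lambda)+\big[\pi_j\mathbf 1\{\lambda<\lambda_j\}-N_j(\lambda)\big]u(s).\tag{4}$$

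The coefficient of $u(s)$ in $\ell_j$ is $\pi_j\min(\lambda,\lambda_j)-\int_0^\lambda N_j$. It is nonnegative, because a firm that sees scores can still accept everyone or reject everyone. Hence, under either (R1) or (R2):

- $\ell_j(\cdot,\lambda)$ is convex for every $\lambda$.
- $M_j(\cdot,\lambda)$ is $\rho$-convex for $\lambda\le\alpha_g$.

We use the following form of the minimax theorem (Fan 1953). If $X$ is convex, $Y$ is compact and convex, and a real function is convex on $X$ and concave and continuous on $Y$, then $\inf_X\max_Y=\max_Y\inf_X$.

**Proof of Proposition 1.** Let

$$\Phi(m)=\sum_g\alpha_g\max\{m_g,\ \max_hm_h-\delta\}.$$

Replacing each $m_g$ by the maximum in this sum yields $\delta$-parity and does not increase $F_g$. Also, $\Phi(m)=\sum_g\alpha_gm_g$ under $\delta$-parity. So $(s',m')$ minimizes $\Phi(m)+\sum_g\beta_gF_g+\tau$ over all plans.

The function $\Phi$ is a maximum of finitely many affine functions $a\cdot m-c$ with $a\ge0$ and $\sum_ga_g=A$. Let $H$ be the convex hull of these pairs $(a,c)$. Applying the minimax theorem first in $m$ and then in $s$ gives

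$$L(s',m')=\max_{(a,c)\in H}\ \inf_s\Big[\sum_g\ell_g(s,a_g)-c+\tau(s)\Big].$$

For a maximizer $(a,c)$,

$$L(s',m')\le a\cdot m'-c+\sum_g\beta_gF_g(s',m'_g)+\tau(s')\le L(s',m').$$

Equality in the first step shows that $(s',m')$ is optimal for the stakes $a$. Equality in the second shows that $a$ is a subgradient of $\Phi$ at $m'$. If $m'_g<\max_hm'_h$, a small increase in $m'_g$ raises $\Phi$ at rate $\alpha_g$, so $a_g\le\alpha_g$. Finally, if $a_g=\alpha_g$ for all $g$, the constraint would not lower profit. ■

### A.2. Rates of Improvement

For a convex function $f$ on $S$, define

$$D_{s'\to s}f=\lim_{t\downarrow0}\frac{f(s')-f(s'+t(s-s'))}{t}\in(-\infty,\infty].$$

This rate is additive in $f$ and is at least $f(s')-f(s)$. If $s'$ minimizes $f+\tau$, convexity of $\tau$ gives

$$D_{s'\to s}f\le\tau(s)-\tau(s').\tag{5}$$

For $k\in(0,1]$, define the linear function

$$T_k(x,y)=kx+Q(k)^{\rho-1}\big[Q(k)x-y\big].$$

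It is decreasing in $y$, and $T_k(x,y)>kx$ exactly when $Q(k)x>y$.

**Lemma 2.** *If $f$ is $\rho$-convex, then*

$$D_{s'\to s}f\ge T_k\big(f(s'),f(s)\big)\qquad\text{and}\qquad D_{s\to s'}f\ge-b\,f(s').$$

*Moreover, $T_k(x,y)\le x-y$ whenever $0\le x\le y$.*

*Proof.* Let $\Psi(x,y)=(x-x^{1-\rho}y^\rho)/\rho$, with $\Psi(x,y)=x\ln(x/y)$ at $\rho=0$ and $\Psi(0,0)=0$. Differentiating the right side of (2) at $t=0$ gives $D_{s\to s'}f\ge\Psi(f(s),f(s'))$, and likewise with $s$ and $s'$ exchanged.

The function $\Psi$ is convex and homogeneous of degree one. At $(1,Q(k))$ it equals $k$, and its partial derivatives are $1+(1-\rho)k=k+Q(k)^\rho$ and $-Q(k)^{\rho-1}$. Its tangent plane there is thus $T_k$, so $\Psi\ge T_k$.

Next, $\Psi(x,1)$ is minimized at $x=Q(1)$, with value $-b$. So $\Psi(x,y)\ge-by$. When $\rho>0$, both inequalities extend to zero arguments by continuity.

Finally, $T_k(y,y)\le\Psi(y,y)=0$, and the slope of $T_k$ in $x$ is at least 1. This gives the last claim. ■

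The next lemma compares the return to learning at two different stakes.

**Lemma 3.** *Under Assumption R, fix $s,s'\in S$, a group $g$ and a stake $a\ne\alpha_g$. Let $\Delta_g(\lambda)=\ell_g(s',\lambda)-\ell_g(s,\lambda)$. Let $x_g$ be the average of $M_g(s',\lambda)$ over $\lambda$ between $a$ and $\alpha_g$.*

1. *If $a>\alpha_g$, then $D_{s'\to s}\ell_g(\cdot,a)\ge\Delta_g(\alpha_g)+(a-\alpha_g)\,T_k\big(x_g,M_g(s,\alpha_g)\big)$.*
2. *If $a<\alpha_g$, then $D_{s\to s'}\ell_g(\cdot,\alpha_g)\ge-\Delta_g(a)-(\alpha_g-a)\,b\,x_g$.*

*Proof.* Both sides of each inequality are additive over segments, so consider one segment $j$. Let $\bar M$ be the average of $M_j(\cdot,\lambda)$ over $\lambda$ between $a$ and $\alpha_g$, and put $x=\bar M(s')$.

For part 2, write $\ell_j(\cdot,\alpha_g)=\ell_j(\cdot,a)+(\alpha_g-a)\bar M$. The first term is convex, and $\bar M$ is $\rho$-convex. The claim follows from Lemma 2.

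For part 1, write $\ell_j(\cdot,a)=\ell_j(\cdot,\alpha_g)+(a-\alpha_g)\bar M$, and put $y=M_j(s,\alpha_g)\ge\bar M(s)$. If $\bar M$ is $\rho$-convex, the claim follows from convexity of $\ell_j(\cdot,\alpha_g)$ and

$$D_{s'\to s}\bar M\ge T_k(x,\bar M(s))\ge T_k(x,y).$$

This covers (R1). Under (R2), equation (4) gives $\bar M=\bar N+cu$, where $\bar N$ is the average of $N_j$ and $c$ is a constant. The case $c\ge0$ is therefore covered too.

If $c<0$, then $x\le\bar N\le N_j(\alpha_g)\le y$. Convexity of $\ell_j(\cdot,a)$ and the last claim of Lemma 2 give

$$D_{s'\to s}\ell_j(\cdot,a)\ge\Delta_j(a)\ge\Delta_j(\alpha_g)+(a-\alpha_g)(x-y)\ge\Delta_j(\alpha_g)+(a-\alpha_g)T_k(x,y).\qquad■$$

### A.3. Upper Bounds

**Proof of Theorem 1(1) and Proposition 2.** Take $(s',m')$ and $a$ from Proposition 1. Put $s=s^{ET}$ and $\hat m=\max_gm'_g$, and suppose that $Q(b)\hat m>v(s)$. Define

$$X_g=D_{s'\to s}\ell_g(\cdot,a_g)+D_{s\to s'}\ell_g(\cdot,\alpha_g).$$

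Applying (5) at both optima gives $\sum_gX_g\le0$. We now bound each term from below.

- If $a_g>\alpha_g$, then $x_g\ge m'_g=\hat m$ by Lemma 1. Hence $T_b(x_g,M_g(s,\alpha_g))>bx_g\ge b\hat m$. The second term of $X_g$ is at least $-\Delta_g(\alpha_g)$. Lemma 3(1) gives $X_g>(a_g-\alpha_g)b\hat m$.
- If $a_g<\alpha_g$, then $x_g\le m'_g\le\hat m$ by Lemma 1. The first term of $X_g$ is at least $\Delta_g(a_g)$. Lemma 3(2) gives $X_g\ge(a_g-\alpha_g)b\hat m$.
- If $a_g=\alpha_g$, then $X_g\ge0$ by convexity.

The first case occurs for some group. So $\sum_gX_g>b\hat m\sum_g(a_g-\alpha_g)=0$, a contradiction. ■

**Proof of the inequality in Theorem 2.** Apply Proposition 1 with $\delta=0$. The miss rates are equal and $\sum_ga_g=A$, so $L^{EO}=\sum_g\ell_g(s',a_g)+\tau(s')$.

Take any $s$ with $v(s)<Q(1)m^{EO}$. If $a_g>\alpha_g$, then $x_g\ge m^{EO}$, and Lemma 3(1) with $k=1$ gives

$$D_{s'\to s}\ell_g(\cdot,a_g)>\Delta_g(\alpha_g)+(a_g-\alpha_g)x_g=\ell_g(s',a_g)-\ell_g(s,\alpha_g).$$

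If $a_g\le\alpha_g$, the rate is at least $\Delta_g(a_g)\ge\ell_g(s',a_g)-\ell_g(s,\alpha_g)$. Summing and using (5),

$$\tau(s)-\tau(s')>\sum_g\ell_g(s',a_g)-\sum_g\ell_g(s,\alpha_g).$$

That is, $L^{ET}(s)>L^{EO}$. Hence $v^*\ge Q(1)m^{EO}$. ■

### A.4. Extremal Environments

Fix a group $p$ and let $\alpha_R=A-\alpha_p$. Choose $K>\alpha_R$ and $u_0\in(0,1]$ with $Ku_0\le\beta_p-\alpha_p$. Let $u_r\le u_p\le u_0$ be $\rho$-convex functions of effort.

In each group other than $p$, the score is null with probability $u_r$ and otherwise reveals the type. Group $p$ has three scores, with the following probabilities.

| | High | Middle | Low |
|---|---|---|---|
| Good | $1-u_p$ | $u_p$ | $0$ |
| Bad | $\alpha_p(1-u_p)/\beta_p$ | $(\alpha_p+K)u_p/\beta_p$ | $1-(\alpha_p+Ku_p)/\beta_p$ |

The miss rate $M_p(s,\lambda)$ equals 1 for $\lambda<\alpha_p$, equals $u_p(s)$ for $\alpha_p\le\lambda<\alpha_p+K$, and equals 0 thereafter. So Assumption R holds. Accepting scores in order of their likelihood ratios gives

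$$L(s,m)=\alpha_p+K(u_p-m_p)^++\sum_{g\ne p}\big[\alpha_gm_g+\beta_g(u_r-m_g)^+\big]+\tau(s).\tag{6}$$

Under ET, $v=u_p$ and the loss is $\alpha_p+\alpha_Ru_r+\tau$. Under EO, since $K>\alpha_R$, the unique best common miss rate is $u_p$, and the loss is $\alpha_p+\alpha_Ru_p+\tau$.

**Proof of Theorem 1(2).** Let $S=[0,1]$, $u_r=u_0Q(s)$, $u_p=u_0Q(bs)$ and $\tau(s)=\alpha_Ru_0bs$.

The ET loss has derivative $\alpha_Ru_0[b-Q(s)^{1-\rho}]$, which is negative for $s<1$. The EO loss has derivative $\alpha_Ru_0b[1-Q(bs)^{1-\rho}]$, which is positive for $s>0$. So the firm chooses $s=1$ under ET and $s=0$ under EO. The two losses agree at $s=0$, so EO strictly lowers profit. Finally, $m^{EO}=u_0$ and $v(s^{ET})=u_0Q(b)$. ■

**Proof of Theorem 1(3) and of equality in Theorem 2.** Consider the family

$$S=\{s\ge0:\rho s<1\},\quad u_r\equiv0,\quad u_p=u_0Q(s),\quad\tau(s)=\kappa s,\quad0<\kappa\le\alpha_Ru_0.\tag{7}$$

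Under ET the firm chooses $s=0$, with loss $\alpha_p$ and worst miss rate $u_0$. Under EO it chooses the effort $s_\kappa$ that solves $\alpha_Ru_0Q(s_\kappa)^{1-\rho}=\kappa$. The miss rate is $m_\kappa=u_0Q(s_\kappa)$, and the loss exceeds $\alpha_p$ by

$$V^*(\kappa)=\alpha_Rm_\kappa+\kappa s_\kappa>0.$$

As $\kappa$ varies, $m_\kappa$ takes every value in $(0,u_0]$. This proves Theorem 1(3).

The informed regulator can prescribe any effort up to $s_\kappa+\alpha_Rm_\kappa/\kappa=s_\kappa+1-\rho s_\kappa$. Since $Q(s+1-\rho s)=Q(s)Q(1)$, we obtain $v^*=m_\kappa/C_\rho$. ■

### A.5. Optimal Laws

We record three facts about the family (7). First, $u_p$ lies above its tangent at $s_\kappa$:

$$u_p(s)\ge m_\kappa+\frac{\kappa}{\alpha_R}(s_\kappa-s).\tag{8}$$

Second, $V^*(\kappa)=\min_s[\alpha_Ru_p(s)+\kappa s]$ has derivative $s_\kappa$ and tends to 0 as $\kappa\downarrow0$. Hence

$$V^*(\kappa)=\int_0^\kappa s_t\,dt.\tag{9}$$

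Third, fix a law. Let $V(\kappa)$ be the expected loss plus fine of type $\kappa$, less $\alpha_p$, and let $\sigma(\kappa)$ be its expected effort. By (6) and the two restrictions on laws, $0\le\kappa\sigma(\kappa)\le V(\kappa)\le V^*(\kappa)$. Type $\kappa'$ can imitate type $\kappa$, so $V(\kappa')\le V(\kappa)+(\kappa'-\kappa)\sigma(\kappa)$. Thus $V$ is concave and nonnegative with supergradient $\sigma$, and

$$V(\kappa)\ge\int_0^\kappa\sigma(t)\,dt.\tag{10}$$

**Proof of Theorem 3.** By (9), (10) and $V\le V^*$, some type $\kappa$ has $\sigma:=\sigma(\kappa)\le s_\kappa$. For this type, (6) gives

$$K\big(\mathbb E[u_p]-\mathbb E[m_p]\big)+\kappa\sigma\le V(\kappa)\le\alpha_Rm_\kappa+\kappa s_\kappa.$$

Combining this with the expectation of (8),

$$\mathbb E[m_p]\ge\Big(1-\frac{\alpha_R}K\Big)m_\kappa+\kappa(s_\kappa-\sigma)\Big(\frac1{\alpha_R}-\frac1K\Big)\ge\Big(1-\frac{\alpha_R}K\Big)C_\rho\,v^*.$$

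We may take $K$ arbitrarily large by setting $u_0=\min\{1,(\beta_p-\alpha_p)/K\}$. So every guarantee is at least $C_\rho$. By Theorem 2, EO attains it. ■

**Proof of Theorem 4.** Suppose (3) holds. Raising all miss rates of a plan to their maximum removes the fine and increases $L$ by at most $P(m)$. Plans that satisfy EO are not fined. So this operation turns an optimal plan into an EO optimum with the same effort and worst miss rate. By Theorems 2 and 3, the guarantee is $C_\rho$.

Conversely, suppose the guarantee is $C_\rho$. Fix any group $p$, and use (7) with $u_0=1$ and $K=\beta_p-\alpha_p$. The hypothesis $\beta_p>A$ ensures $K>\alpha_R$.

The guarantee forces each type $\kappa$ to choose a plan with $m_p\le C_\rho v^*=m_\kappa$. Suppose its effort were $s<s_\kappa$. Raising effort to $s_\kappa$ while keeping all miss rates would leave the fine unchanged. By (6) and (8), it would change the loss by

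$$\kappa(s_\kappa-s)-K\big(u_p(s)-m_\kappa\big)\le\kappa(s_\kappa-s)\Big(1-\frac K{\alpha_R}\Big)<0,$$

contradicting optimality. So $\sigma(\kappa)\ge s_\kappa$ for every $\kappa$, and (9) and (10) give $V\ge V^*$.

Now take any $m\ne0$ whose largest coordinate is $m_p$, and choose $\kappa$ with $m_\kappa=m_p$. The plan $(s_\kappa,m)$ is available to type $\kappa$, so

$$\sum_{g\ne p}\alpha_gm_g+\kappa s_\kappa+P(m)\ge V(\kappa)\ge\alpha_Rm_p+\kappa s_\kappa.$$

This is (3) at $m$. The group $p$ was arbitrary, and (3) is trivial at $m=0$. ■

## Appendix B. Proofs of the Remaining Results in Section 6

**Proof of Proposition 3.** Here $F_g(s,m)=(u_g(s)-m)^+$, and $\bar u=\max_gu_g$ is $\rho$-convex. Since $\beta_g>A$, the EO effort $s'$ minimizes $A\bar u+\tau$, and $m^{EO}=\bar u(s')$. By (5), Lemma 2 and $Q(1)^{\rho-1}=1/b$,

$$\tau(s)\ge L^{EO}+\frac Ab\big[Q(1)m^{EO}-\bar u(s)\big].$$

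Considering the group with the largest $u_g(s)$ gives

$$L(s,m)\ge\frac Ab\big[\bar u(s)-\max_gm_g\big]+\tau(s)\ge L^{EO}+\frac Ab\big[Q(1)m^{EO}-\max_gm_g\big].$$

The claim follows. ■

**Proof of Proposition 4.** For $x\ne0$ and $J\succ0$,

$$\frac1{x^\top J^{-1}x}=\min\{z^\top Jz:z^\top x=1\}.$$

This is concave in $J$, a standard fact in optimal design (Pukelsheim 2006). So each $u_g$, and hence $\bar u$, is $(-1)$-convex. For $\rho=-1$ we have $b=1/4$.

Put $m=\bar u(s')$. By (5) and Lemma 2, $A\,T_k(m,\bar u(s))\le\tau(s)-\tau(s')$ for every $s$. Therefore $\tau(s)-\tau(s')\le kAm$ implies $\bar u(s)\ge Q(k)m=m/(1+k)$.

If $s$ is an unregulated optimum, (5) and Lemma 2 give

$$\tau(s')-\tau(s)\ge-\tfrac14\sum_g\alpha_gu_g(s')\ge-\tfrac14Am,$$

so we may take $k=1/4$. If the unregulated loss at $s$ is at most $Am+\tau(s')$, we may take $k=1$.

For sharpness, give each of two groups its own coefficient, and set $\sigma_g=0$, $J_0=I$, $J_1=\operatorname{diag}(1,1/4)$ and $\tau(s)=As/4$. Then $u_r=1/(1+s)$ and $u_p=1/(1+s/4)$. The mandated effort is 0. The unregulated effort tends to 1 as $\alpha_p/A\to0$, so the ratio tends to $5/4$. ■

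**Proof of Proposition 5.** Let $s=s^{ET}$. For a segment $j$, let $\alpha_j$ and $\beta_j$ be the total gain and loss from its good and bad candidates, and let $f^\pm$ be its score densities given the type. As functions of effort, define

$$r_j=\frac{\int\min(\alpha_jf^+,\beta_jf^-)}{\alpha_j+\beta_j},\qquad o_j=\int\min(f^+,f^-),\qquad h_j=\int\sqrt{f^+f^-}.$$

Then $r_j\le o_j\le h_j$. The Cauchy–Schwarz inequality gives Le Cam's bound $o_j\ge h_j^2/2$.

The affinity $h_j$ is multiplicative over independent scores and lies in $[0,1]$. Hence $h_j(ts)=h_j(s)^t$ for $t\in(0,1]$. Since $\min(xy,x'y')\ge\min(x,x')\min(y,y')$ for nonnegative numbers,

$$r_j(s)\ge r_j((1-t)s)\,o_j(ts)\ge\tfrac12\,r_j((1-t)s)\,r_j(s)^{2t}.$$

For $t<1/2$, it follows that $r_j((1-t)s)\le2r_j(s)^{1-2t}$. This also holds when $r_j(s)=0$, because then $\alpha_j\beta_j=0$ or $h_j(s)=0$, and both sides vanish.

Take $t=1/(2\ln(1/r))<1/2$ and average over segments with weights $(\alpha_j+\beta_j)/Z$. By Jensen's inequality, the weighted error rate at $(1-t)s$ is at most $2r^{1-2t}=2er$. Optimality of $s$ and $\tau((1-t)s)\le(1-t)\tau(s)$ now give

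$$\tau(s)\le\frac{(2e-1)Zr}{t}\le9Zr\ln\frac1r.$$

Keeping effort $s$ and raising all miss rates to $v(s)$ satisfies EO. Therefore

$$Am^{EO}\le L^{EO}\le Av(s)+Zr+\tau(s)\le Av(s)+10Zr\ln\frac1r.\qquad■$$
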